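# Subspace Decomposition Has the Optimal Exponent for Exact Equivocation Under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace decomposition computes the equivocation of a binary coset code over the erasure wiretap channel in time $2^{\kappa^2/4+O(\kappa)}\mathrm{poly}(n)$, where $n$ is the blocklength and $\kappa$ is the dimension of the base code. It is shown that the constant $1/4$ cannot be lowered, assuming the randomized strong exponential time hypothesis (SETH). More generally, for regularly growing blocklengths with $n/\kappa\to\infty$ and $n\le 2^{O(\kappa)}$, the optimal running time under SETH has exponent asymptotic to $\beta(\kappa-\beta)$, where $\beta=\min\{\log_2(n/\kappa),\kappa/2\}$. The lower bound holds for exact evaluation at every fixed rational erasure probability in $(0,1)$. It also holds for evaluation to $O(\kappa^3)$ binary places when the erasure probability equals the message rate. Under SETH, the constant $1/4$ persists for algorithms that return the exact equivocation curve of all but a $\kappa^{-11}$ fraction of projective codes. It also persists for total variation, for Rényi divergences of positive noninteger rational order, and for the wiretap channel of type II. Finally, high-precision evaluation over the binary symmetric channel, with the crossover probability given as input, is proved #P-hard even when $\kappa\le\log_2 n$.

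## I. Introduction

Coset coding has been the standard construction for secrecy since Wyner introduced the wiretap channel [1]. At finite blocklength, comparing two coset codes requires knowing how much each one leaks. This is expensive even on the binary erasure wiretap channel (BEWC), where the direct method visits all $2^n$ erasure patterns [2].

Hunn and Harrison [3] replaced the erasure patterns by the subspaces of $\mathbb F_2^\kappa$. Their *subspace decomposition* gives the equivocation in $O(2^{(\kappa^2+2\kappa)/4})$ arithmetic operations, and the $\chi^2$ divergence in only $2^{O(\kappa)}$. Both formulas have since been used for code design [4]. They raise three questions. Is the quadratic exponent necessary? Which metrics escape it? Does a comparable method exist for other channels?

In this work we address all three. Items 1–4 below assume SETH.

1. The constant $1/4$ is optimal. More generally, we determine the exponent of exact equivocation computation for all regularly growing blocklengths with $n/\kappa\to\infty$ and $n\le 2^{O(\kappa)}$ (Theorems 1 and 2).
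2. The same exponent governs total variation and every Rényi divergence of positive noninteger rational order. Integer orders $\alpha\ge2$, which include the $\chi^2$ case, take singly exponential time (Theorem 3).
3. Computing the exact equivocation curve of a uniformly random projective code, with failure probability at most $\kappa^{-11}$, still requires the constant $1/4$ (Theorem 4).
4. So does computing the equivocation against an eavesdropper who chooses the revealed positions (Theorem 5).
5. Over the binary symmetric channel (BSC), with the crossover probability given as input, high-precision evaluation is #P-hard for codes of logarithmic dimension (Theorem 6).

These results concern exact or high-precision evaluation. Sampling [2] estimates the BEWC equivocation within $\delta$ in time $\mathrm{poly}(n)/\delta^2$.

Equivocation over the BEWC is determined by the Tutte polynomial of the code, which is #P-hard to evaluate at almost every point [5]. The closest earlier result is due to Björklund and Kaski [6]. For $n=\kappa^{O(1)}$, they showed that the whole Tutte polynomial can be computed in time $\kappa^{O(\kappa)}$, but not in time $\kappa^{o(\kappa)}$ under the counting exponential time hypothesis. Under the stronger SETH, our bounds give the leading constant, apply to single evaluations, and extend to exponential blocklengths.

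Stephens-Davidowitz and Vaikuntanathan [7] proved tight SETH bounds for minimum distance and decoding, where the search space has size $2^\kappa$. Recent algorithms count column subsets by their span [8] and find subspaces contained in a given set [9]. A SETH bound with exponent $w^2/4$ is known for a different problem, low-rank matrix completion at pathwidth $w$ [10].

Encoding satisfiability by constraints on sums of vector-valued variables is an idea of [6], where it costs a constant factor in the exponent. Our main new step, Lemmas 3 and 4, is an encoding that loses an arbitrarily small fraction. We combine it with a form of Curticapean's block interpolation [11]. The result for random codes uses Lipton's random self-reduction [12] and follows the example of average-case clique counting [13].

## II. Background

### A. Coset Coding

Let $G$ be a binary $\kappa\times n$ matrix of rank $\kappa$ with row space $\mathcal C$, and let $k=n-\kappa$. A uniform $k$-bit message $M$ selects a coset of $\mathcal C$, and a uniform word of that coset is transmitted. The main channel is noiseless. In the eavesdropper's observation $Z$, each bit is erased independently with probability $\epsilon$.

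If $r$ is the set of revealed positions and $G_r$ is the corresponding submatrix, the eavesdropper learns
$$\ell(r)=|r|-\operatorname{rank}(G_r)$$
bits, and the message is then uniform over $2^{k-\ell(r)}$ values [2], [14]. A code is *projective* if the columns of $G$ are distinct and nonzero.

### B. Code Performance Characterization

The equivocation loss is
$$l(G,\epsilon)=I(M;Z)=\mathbb E[\ell(r)].$$
It is a polynomial in $\epsilon$, which we call the *leakage curve*.

For $\alpha\ge0$, $\alpha\ne1$, summing over the support of $p_{MZ}$ gives
$$J_\alpha(G,\epsilon)=\sum p_{MZ}^{\alpha}(p_Mp_Z)^{1-\alpha}=\mathbb E\big[2^{(\alpha-1)\ell(r)}\big].$$
The Rényi divergence of order $\alpha$ is $(\alpha-1)^{-1}\log_2J_\alpha$. The $\chi^2$ divergence is $J_2-1$, and the total variation distance is $1-J_0$.

### C. Complexity Assumption

Algorithms may be randomized with bounded error. We use SETH [15] in the corresponding form: for every $\eta>0$ there is a width $w$ such that satisfiability of width-$w$ CNF formulas on $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$.

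When a reduction makes $2^{O(N)}$ calls to a randomized algorithm, each call is repeated $O(N)$ times and the median answer is used. With high probability, all answers are then valid.

## III. Notation and Definitions

### A. Code Specification

Let $W=\mathbb F_2^\kappa$. As in [3], a generator matrix is described by a multiplicity vector $Q$, where $Q(x)$ counts the columns equal to $x$. Write $Q(S)=\sum_{x\in S}Q(x)$ and $|Q|=Q(W)$. Define
$$K^\theta_\delta=\prod_{i=0}^{\delta-1}(\theta-2^i),\qquad K_0=0,\qquad K_\delta=\prod_{i=1}^{\delta-1}(1-2^i)\quad(\delta\ge1).$$
Summing over all subspaces $S$ of $W$, put
$$\Pi_Q(y)=\sum_S K_{\operatorname{codim}S}\,y^{Q(S)},\qquad \Pi^\theta_Q(y)=\sum_S K^\theta_{\operatorname{codim}S}\,y^{Q(S)}.$$
Appending a zero column multiplies either polynomial by $y$.

### B. The Complexity Exponent

For $n\ge2\kappa\ge4$, let
$$\beta=\min\{\log_2(n/\kappa),\ \kappa/2\},\qquad \mathcal E=\beta(\kappa-\beta).$$

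A *regime* consists of an integer $n(\kappa)$ and a rational $\epsilon(\kappa)\in(0,1)$, defined for all large $\kappa$ and computable in time $\mathrm{poly}(\kappa)$, such that
$$2\kappa\le n(\kappa)\le2^{O(\kappa)},\qquad \mathcal E(\kappa+1)/\mathcal E(\kappa)\to1.$$
This is the meaning of "regularly growing" above. Both constant $\epsilon$ and $\epsilon=k/n$ are allowed. Since $\mathcal E\ge\beta\kappa/2$, every regime satisfies $\log n=o(\mathcal E)$. Table I gives examples.

**Table I.** The exponent in several regimes.

| Blocklength $n$ | Asymptotic value of $\mathcal E$ |
|---|---|
| $\kappa^d$, integer $d\ge2$ | $(d-1)\kappa\log_2\kappa$ |
| $2^{\lceil\rho\kappa\rceil}$, rational $0<\rho\le1/2$ | $\rho(1-\rho)\kappa^2$ |
| $2^{\lceil\rho\kappa\rceil}$, rational $\rho\ge1/2$ | $\kappa^2/4$ |

### C. Layouts and Test Systems

A CNF formula is *$c$-sparse* if each clause has at most $c$ literals and each variable occurs in at most $c$ clauses.

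A *layout* places some of the variables in distinct cells of a $b\times a$ array, subject to one rule. If two distinct placed variables share a clause, then the cell in the row of either one and the column of the other is vacant. In particular, the two variables occupy different rows and different columns.

A *test system* of shape $(a,b)$ is a list of pairs $(v_s,P_s)$, where the $v_s$ are nonzero vectors spanning $\mathbb F_2^a$ and $P_s\subseteq\mathbb F_2^b$. A *solution* is a matrix $A\in\mathbb F_2^{b\times a}$ with $Av_s\in P_s$ for every $s$. The graph of $A$ is the subspace
$$\Gamma_A=\{(v,Av):v\in\mathbb F_2^a\}\subseteq\mathbb F_2^{a}\times\mathbb F_2^b .$$

### D. Layout Example

Consider the clause $x_1\vee\bar x_2\vee x_3$ and the layout
$$A=\begin{bmatrix}x_1&0&0&x_4\\0&x_2&0&x_5\\0&0&x_3&x_6\\x_7&x_8&x_9&x_{10}\end{bmatrix},$$
where zeros mark vacant cells. For $v=(1,1,1,0)^\intercal$,
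$$Av=(x_1,\ x_2,\ x_3,\ x_7+x_8+x_9)^\intercal .$$
One test therefore checks the clause, with no auxiliary variables. Lemma 3 shows that the clauses of a sparse formula can share their vacant cells, so that almost the whole array holds variables.

## IV. Analytical Results

We first state the supporting lemmas and then determine the complexity of equivocation. Other metrics, random codes and other channels follow. The lemmas and the two longer secondary results are proved in the appendices.

### A. Supporting Lemmas

The first lemma collects the decomposition formulas. Equation (2) and the case $\alpha=2$ of (3) are from [3].

**Lemma 1.** If $G$ has multiplicity vector $Q$, then
$$\sum_{r}\theta^{\kappa-\operatorname{rank}(G_r)}(y-1)^{|r|}=\Pi_Q^\theta(y),\tag{1}$$
$$l(G,\epsilon)=n(1-\epsilon)-\kappa+\epsilon^n\Pi_Q(1/\epsilon),\tag{2}$$
and, with $\theta=2^{\alpha-1}$,
$$J_\alpha(G,\epsilon)=\theta^{-\kappa}\epsilon^n\,\Pi_Q^\theta\big(1+\theta(1-\epsilon)/\epsilon\big).\tag{3}$$

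*Proof.* See Appendix A. ∎

**Lemma 2.** Assume SETH. For every $\eta\in(0,1)$ there is a $c$ such that satisfiability of $c$-sparse formulas on $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$.

*Proof.* See Appendix A. ∎

**Lemma 3.** For every $c$ and $\eta>0$ there is a $b_0$ with the following property. If $a,b\ge b_0$, every $c$-sparse formula with at most $ab$ variables has a layout in a $b\times a$ array that omits at most $\eta ab$ variables. Such a layout can be found in polynomial time.

*Proof.* See Appendix B. ∎

**Lemma 4.** Under the hypotheses of Lemma 3, one can construct at most $2^{\eta ab}$ test systems of shape $(a,b)$ such that the formula is satisfiable if and only if one of the systems has a solution. Each system has at most $(c+1)ab$ tests and is constructed in time $\mathrm{poly}(a,2^b)$.

*Proof.* See Appendix B. ∎

**Lemma 5.** For every $c$ and $\eta>0$ there is a constant $C_1$ with the following property. Let $a\ge b\ge1$, and take a test system of shape $(a,b)$ with at most $(c+1)ab$ tests. One can construct a polynomial $\Omega\in\mathbb Z[y]$, an integer $D\le C_1ab$, and at most $C_1b\,2^{\eta ab}$ pairs $(Q_j,f_j)$ with $f_j\in\mathbb Z[y]$, each in time $\mathrm{poly}(a,2^b)$, such that:

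1. Each $Q_j$ is a spanning multiplicity vector on $\mathbb F_2^{a+b}$ with $Q_j(0)=0$ and $|Q_j|\le C_1ab\,2^b$.
2. If $Q^\circ$ is the multiplicity vector of the identity matrix, then
$$\sum_j f_j(y)\Pi_{Q_j}(y)=K_b\,\Omega(y)\sum_{\text{solutions }A}y^{Q^\circ(\Gamma_A)}.\tag{4}$$
The same identity holds with $\Pi^\theta$ and $K_b^\theta$.
3. $\Omega$ has no positive root other than $1$, and for $y>1$,
$$|\Omega(y)|\ge\Big(\frac{1-1/y}{2}\Big)^D\sum_j|f_j(y)|.\tag{5}$$
4. $\Omega(y)=\omega(y-1)^D+O((y-1)^{D+1})$ for an integer $\omega$ with $1\le|\omega|\le2^{C_1ab}$.

*Proof.* See Appendix C. ∎

### B. Complexity of Equivocation Computation

The upper bound is a simple refinement of subspace enumeration. It visits only the subspaces that are spanned by columns.

**Theorem 1.** Let $n\ge2\kappa\ge4$. The numbers of column subsets of each size and rank, and hence the leakage curve, can be computed exactly in time
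$$2^{\mathcal E+2\kappa}\,\mathrm{poly}(n)\le2^{(1+4/\beta)\mathcal E}\,\mathrm{poly}(n).$$

*Proof.* Process the columns in order. For each subspace $S$ reached so far and each $\mu$, store the number of $\mu$-subsets of the processed columns that span $S$. A new column $x$ makes the entry $(S,\mu)$ contribute to $(S,\mu)$ and to $(S+\langle x\rangle,\mu+1)$. Store the subspaces in reduced echelon form in a search tree. The cost is then $\mathrm{poly}(n)$ per subspace reached.

The number of subspaces of dimension $d$ that are reached is at most
$$\min\Big\{\binom nd,\ 4\cdot2^{d(\kappa-d)}\Big\},$$
where the second term bounds the Gaussian binomial coefficient. If $\beta=\kappa/2$ or $d\ge\kappa-\beta$, the second term is at most $4\cdot2^{\mathcal E}$. Otherwise $n=2^\beta\kappa$ and $d<\kappa-\beta$, so for $d\ge1$,
$$\binom nd\le\Big(\frac{en}{d}\Big)^d=2^{\beta d}\Big(\frac{e\kappa}{d}\Big)^d\le2^{\mathcal E}e^\kappa .$$
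Summing over $d$ gives the first bound. The second follows from $\mathcal E\ge\beta\kappa/2$. ∎

The principal result is the matching lower bound.

**Theorem 2.** Assume SETH. For every $\gamma\in(0,1)$ there are constants $\beta_0$ and $C$ with the following property. In any regime with $\beta\ge\beta_0$ for all large $\kappa$, no algorithm running in time $2^{(1-\gamma)\mathcal E}\mathrm{poly}(n)$ computes $l(G,\epsilon)$ within additive error
$$\tau=\epsilon^n\Big(\frac{1-\epsilon}{2}\Big)^{C\mathcal E}\tag{6}$$
for every $\kappa\times n$ generator matrix $G$.

*Proof.* We may take $\gamma$ rational. Put $\eta=\gamma/6$. Take $c$ from Lemma 2, and then $b_0$ and $C_1$ from Lemmas 3 and 5. Set $C=C_1+2$. Choose $\beta_0$ so that every $\beta\ge\beta_0$ satisfies
$$\eta\beta\ge1,\qquad(1-2\eta)\beta\ge b_0,\qquad C_1\beta\le2^{\eta\beta}.$$

For each large $\kappa$, let $b=\lfloor(1-\eta)\beta\rfloor$ and $a=\kappa-b$. Then $a\ge b\ge b_0$ and $(1-2\eta)\beta\le b\le\beta\le\kappa/2$. Consequently,
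$$(1-2\eta)\mathcal E\le ab\le\mathcal E,\tag{7}$$
$$C_1ab\,2^b\le C_1\kappa\beta\,2^{(1-\eta)\beta}\le\kappa2^\beta\le n.\tag{8}$$

Suppose the algorithm exists, and take a $c$-sparse formula on $N$ variables, with $N$ large. Choose the least $\kappa$ in the range under consideration for which $ab\ge N$. Applying (7) at $\kappa-1$ and using $\mathcal E(\kappa)/\mathcal E(\kappa-1)\to1$ gives
$$\mathcal E\le\frac{(1+o(1))N}{1-2\eta}.\tag{9}$$

Apply Lemma 4 to the formula and Lemma 5 to each resulting test system. By (8), each $Q_j$ can be padded with zero columns to a generator matrix $G_j$ with exactly $n$ columns. Equation (2) gives
$$l(G_j,\epsilon)=n(1-\epsilon)-\kappa+\epsilon^{|Q_j|}\Pi_{Q_j}(1/\epsilon).$$
Since $C\mathcal E\ge D+2$, one call to the algorithm determines $\Pi_{Q_j}(1/\epsilon)$ within
$$\epsilon^{-n}\tau\le\frac14\Big(\frac{1-\epsilon}{2}\Big)^D .$$
By (5), we obtain the left side of (4) at $y=1/\epsilon$ within $|\Omega(y)|/4$.

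If the test system has no solution, that quantity is zero. If it has a solution, its absolute value is at least $|\Omega(y)|>0$, because $|K_b|\ge1$ and $y>1$. We can therefore decide every test system, and hence the formula.

There are at most $C_1b\,2^{2\eta ab}$ calls, and the remaining work is $\mathrm{poly}(n)$ per call. By (7), (9) and $\log n=o(\mathcal E)$, the base-two logarithm of the total time is at most
$$(1-\gamma+2\eta+o(1))\mathcal E\le\Big(\frac{1-4\eta}{1-2\eta}+o(1)\Big)N\le(1-2\eta+o(1))N.$$
This contradicts Lemma 2. ∎

**Corollary 2.1.** Assume SETH. In every regime with $n/\kappa\to\infty$, exact equivocation can be computed in time $2^{(1+o(1))\mathcal E}$, but not in time $2^{(1-\gamma)\mathcal E}$ for any fixed $\gamma>0$. In particular, at any fixed rational $\epsilon\in(0,1)$, no exact algorithm runs in time $2^{(1/4-\gamma)\kappa^2}\mathrm{poly}(n)$.

Codes are often compared at $\epsilon=k/n$, the point that defines the achievability gap [2], [4]. There $\epsilon^n\ge4^{-\kappa}$, so
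$$\log_2(1/\tau)\le2\kappa+C\mathcal E\log_2(2n/\kappa)=O(\kappa^3).$$
At this point, computing $O(\kappa^3)$ binary places is already hard, even when $n$ is exponential in $\kappa$.

The bound transfers to two related problems.

- The loss $l(G,\epsilon)$ is a binomial average of the expected losses for $\mu$ revealed bits. Theorem 2 therefore applies to any algorithm that computes those losses for a given $\mu$.
- A parity-check matrix $H$ of $\mathcal C$ satisfies $|\bar r|-\operatorname{rank}(H_{\bar r})=\kappa-\operatorname{rank}(G_r)$, where $\bar r$ is the complement of $r$. Hence $l(H,1-\epsilon)=l(G,\epsilon)-n(1-\epsilon)+\kappa$. Corollary 2.1 thus holds for low message rates with $k$ in place of $\kappa$.

### C. Complexity of Other Divergences

The coefficients $K^\theta_\delta$ vanish for large $\delta$ exactly when $\theta\in\{1,2,4,\dots\}$. This explains the low cost of the $\chi^2$ divergence. The next theorem shows that the remaining rational orders have no comparable shortcut.

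**Theorem 3.** Fix a rational $\alpha\ge0$, $\alpha\ne1$.

1. If $\alpha$ is not a positive integer, Theorem 2 holds for $J_\alpha$ in place of $l$, with $C$ depending also on $\alpha$. In particular, it holds for total variation.
2. If $\alpha\ge2$ is an integer, $J_\alpha$ can be computed exactly in time $2^{(\alpha-1)\kappa}\mathrm{poly}(n)$ at any fixed rational $\epsilon\in(0,1)$. Under SETH, for each $\gamma>0$ and all sufficiently large integers $\alpha$, time $2^{(1-\gamma)(\alpha-1)\kappa}\mathrm{poly}(n)$ is impossible.

*Proof.* Put $\theta=2^{\alpha-1}\ge1/2$ and $y=1+\theta(1-\epsilon)/\epsilon$. Then
$$1-\frac1y=\frac{\theta(1-\epsilon)}{\epsilon+\theta(1-\epsilon)}\ge\frac{1-\epsilon}{2},$$
so the factor in (5) is at least $((1-\epsilon)/2)^{2D}$.

In part 1, no factor of $K_b^\theta$ vanishes, and all but finitely many factors have absolute value at least one. Thus $|K_b^\theta|\ge c_\alpha>0$ for all $b$.

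Repeat the proof of Theorem 2 with (3) in place of (2). Each call now determines $\Pi^\theta_{Q_j}(y)$ within $\theta^\kappa\epsilon^{-n}\tau$. Since $\kappa$ and $D$ are $O(\mathcal E)$, a large enough $C$ makes the total error in (4) at most $c_\alpha|\Omega(y)|/4$. The true value is either zero or at least $c_\alpha|\Omega(y)|$ in absolute value. If $\theta$ is irrational, it suffices to perform this calculation with $\mathrm{poly}(n)$ bits.

In part 2, $K^\theta_\delta=0$ for $\delta\ge\alpha$. The subspaces that contribute to (3) are therefore the kernels of the $2^{(\alpha-1)\kappa}$ matrices of size $(\alpha-1)\times\kappa$, which gives the algorithm.

For the lower bound, let $\alpha-1\ge\beta_0$ and use the regime $n=2^{\alpha-1}\kappa$. For large $\kappa$ we have $b\le\beta=\alpha-1$, so $K_b^\theta\ge1$. The preceding argument applies with $\mathcal E=(\alpha-1)\kappa-O(1)$. ∎

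**Corollary 3.1.** Assume SETH. Fix rationals $x$ and $y>0$ with $y\ne1$ and $(x-1)(y-1)\notin\{1,2,4,\dots\}$. The time lower bound of Theorem 2 holds for exact evaluation of the Tutte polynomial
$$T_G(x,y)=\sum_r(x-1)^{\kappa-\operatorname{rank}(G_r)}(y-1)^{\ell(r)}.$$

*Proof.* With $\theta=(x-1)(y-1)$, equation (1) gives $T_G(x,y)=(y-1)^{-\kappa}\Pi_Q^\theta(y)$. Since $K_b^\theta\Omega(y)\ne0$ and $y>0$, the right side of (4) is nonzero exactly when a solution exists. The rest of the proof of Theorem 2 is unchanged. ∎

The case $x=1$, $y=1/\epsilon$ covers the probability that a codeword can be recovered uniquely after an ordinary erasure channel.

### D. Equivocation of Random Codes

The hard codes in Theorem 2 are highly structured, and they contain repeated and zero columns. For the exact leakage curve, none of these features is needed.

**Theorem 4.** Assume SETH, and let $0<\gamma<1/4$. Let the columns of $G$ form a uniformly random spanning subset of $\mathbb F_2^\kappa\setminus\{0\}$. No algorithm running in time $O(2^{(1/4-\gamma)\kappa^2})$ outputs the exact leakage curve of $G$ with probability at least $1-\kappa^{-11}$ for all large $\kappa$. The probability is over $G$ and the algorithm's randomness.

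*Proof.* See Appendix D. ∎

### E. Worst-Case Equivocation

On the wiretap channel of type II [14], the eavesdropper chooses $\mu$ positions and learns $\max_{|r|=\mu}\ell(r)$ bits. Knowing these values for all $\mu$ is equivalent to knowing the generalized Hamming weights [16]. Theorem 1 computes them in time $2^{\kappa^2/4+O(\kappa)}$ for projective codes.

**Theorem 5.** Assume SETH, and let $0<\gamma<1/4$. Neither of the following problems can be solved in time $O(2^{(1/4-\gamma)\kappa^2})$:

1. deciding, for even $\kappa$, whether a subset of $\mathbb F_2^\kappa$ contains a subspace of dimension $\kappa/2$;
2. computing $\max_{|r|=\mu}\ell(r)$ for a given projective code and a given $\mu$.

*Proof.* Put $\eta=\gamma$ and take $c$ from Lemma 2. Given a $c$-sparse formula on $N$ variables, apply Lemma 4 with $a=b=\lceil\sqrt N\rceil$, and let $\kappa=2b$. For each test system, define
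$$X=W\setminus\Big((\{0\}\times\mathbb F_2^b)\ \cup\ \bigcup_s\{v_s\}\times(\mathbb F_2^b\setminus P_s)\Big).$$

A subspace of dimension $a$ in $X\cup\{0\}$ meets $\{0\}\times\mathbb F_2^b$ trivially, so it is a graph $\Gamma_A$. A graph lies in $X\cup\{0\}$ exactly when $A$ is a solution. Thus problem 1 decides the test system.

Only $O(b^22^b)$ of the $2^{2b}$ vectors were removed, so $X$ spans $W$ for large $b$. Use $X$ as the column set of a projective code. A set of $\mu=2^a-1$ columns has rank at least $a$, with equality exactly when it consists of the nonzero vectors of a subspace. Thus problem 2 also decides the test system.

Either algorithm would decide the formula in time $2^{(1-4\gamma+\eta+o(1))N}$, contradicting Lemma 2. ∎

Problem 1 is a form of the critical problem of Crapo and Rota [17]. The theorem also shows that, under SETH, the quasi-polynomial running time for the maximum enclosed space problem [9] cannot be improved to polynomial.

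### F. The Binary Symmetric Channel

Now let the eavesdropper observe the transmitted word through a BSC.

**Theorem 6.** Suppose we are given $G$, a rational crossover probability in $(0,1/2)$, and an integer $d$ in unary. Computing $I(M;Z)$ within $2^{-d}$ is #P-hard under polynomial-time Turing reductions, even when $\kappa\le\log_2n$. Under SETH, it cannot be done in time $2^{2^{o(\kappa)}}$ times a polynomial in the input length.

*Proof.* See Appendix E. ∎

Under SETH, this rules out a BSC analogue of (2) with $2^{\mathrm{poly}(\kappa)}$ terms, each efficiently computable at a given crossover probability. The reduction uses exponentially small crossover probabilities and does not settle the case of a fixed one.

## V. Conclusion

Under SETH, the quadratic exponent of subspace decomposition is inherent in exact equivocation, including its constant $1/4$. The same obstacle appears for random projective codes, total variation and worst-case erasures. Integer Rényi orders of at least two avoid it, which gives a computational reason to use the $\chi^2$ divergence in code design.

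Three questions remain open: the exact exponent at a fixed rate such as $1/2$, the least precision at which the lower bound holds, and the complexity for a fixed BSC.

## Appendix A: Proofs of Lemmas 1 and 2

For every integer $d\ge0$,
$$\theta^d=\sum_{\delta=0}^d\binom d\delta_2K_\delta^\theta .$$
For $\theta=2^j$, this counts the linear maps $\mathbb F_2^d\to\mathbb F_2^j$ according to their kernels. Both sides are polynomials, so it holds for all $\theta$.

Apply this identity in the quotient of $W$ by the span of $G_r$. It gives
$$\theta^{\kappa-\operatorname{rank}(G_r)}=\sum_{S\supseteq\operatorname{span}(G_r)}K^\theta_{\operatorname{codim}S}.$$
Multiply by $(y-1)^{|r|}$ and sum over $r$. For fixed $S$, the sum over sets of columns in $S$ is $y^{Q(S)}$, which proves (1).

The pattern $r$ has probability $\epsilon^n((1-\epsilon)/\epsilon)^{|r|}$, so (3) follows. Finally, the derivative of $K_\delta^\theta$ at $\theta=1$ is $K_\delta$. Differentiating (1) there, with $y=1/\epsilon$, gives
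$$\mathbb E[\kappa-\operatorname{rank}(G_r)]=\epsilon^n\Pi_Q(1/\epsilon),$$
which is (2).

Lemma 2 is a standard consequence of the sparsification lemma [18]. That lemma says the following. For fixed $w$ and $\eta$, a width-$w$ formula can be written, in time $2^{\eta N/3}\mathrm{poly}(N)$, as a disjunction of at most $2^{\eta N/3}$ width-$w$ formulas with at most $c'N$ clauses each, where $c'=c'(w,\eta)$.

In each of these formulas, at most $\eta N/3$ variables occur in more than $3wc'/\eta$ clauses. Trying all values of those variables leaves $c$-sparse formulas for a constant $c$. If Lemma 2 failed for $\eta$, satisfiability at every width could be decided in time $2^{(1-\eta/3)N}\mathrm{poly}(N)$, contradicting SETH. ∎

## Appendix B: Proofs of Lemmas 3 and 4

Add unused variables until there are $N=ab$. Call two distinct variables neighbors if they share a clause. Each variable has at most $\Delta=c^2$ neighbors. Extend the neighbor list of each variable $x$ to exactly $\Delta$ distinct entries $x_1,\dots,x_\Delta$, using dummy symbols private to $x$.

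Let $R=\lceil2\Delta/\eta\rceil$ and $T=R^{\Delta+1}$. Give each variable and each dummy an independent uniform color $\chi(\cdot)\in\{1,\dots,R\}$. The *type* of $x$ is
$$\big(\chi(x);\ \chi(x_1),\dots,\chi(x_\Delta)\big),$$
which is uniform over $T$ possibilities. Let $N_\sigma$ count the variables of type $\sigma$.

The set $\{x,x_1,\dots,x_\Delta\}$ meets at most $(\Delta+1)^2$ sets of the same form. Disjoint sets give independent types, and any two indicators of type $\sigma$ have covariance at most $1/T$. Hence
$$\mathbb E\sum_\sigma(N_\sigma-N/T)^2\le(\Delta+1)^2N.$$
When the squares are expanded, each term depends on at most $2\Delta+2$ colors. The method of conditional expectations therefore finds a coloring that meets this bound in polynomial time. For that coloring, Cauchy–Schwarz gives
$$\sum_\sigma|N_\sigma-N/T|\le(\Delta+1)\sqrt{TN}.$$

Form $R$ bands of $\lfloor b/R\rfloor$ rows, indexed by colors. Form $R^\Delta$ bands of $\lfloor a/R^\Delta\rfloor$ columns, indexed by $\Delta$-tuples of colors. Each type $(u;u_1,\dots,u_\Delta)$ then specifies a block with at least
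$$\frac NT\Big(1-\frac Rb-\frac{R^\Delta}{a}\Big)$$
cells. Call the block *closed* if $u\in\{u_1,\dots,u_\Delta\}$. At most a fraction $\Delta/R$ of the blocks are closed.

Leave the closed blocks, and all cells outside the blocks, vacant. In each other block, place as many variables of its type as fit. The number of omitted variables is at most
$$(\Delta+1)\sqrt{TN}+N\Big(\frac\Delta R+\frac Rb+\frac{R^\Delta}{a}\Big).$$
This is at most $\eta N$ once $a$ and $b$ exceed a constant $b_0(c,\eta)$.

Let $x$ and $x'$ be placed neighbors. The row of $x'$ lies in band $\chi(x')$. The column of $x$ lies in a band whose index contains $\chi(x')$. The cell where they cross is therefore in a closed block, and is vacant. This proves Lemma 3.

For Lemma 4, try all assignments to the omitted variables. For each, delete the satisfied clauses and the false literals, and discard the assignment if an empty clause results. Write $(i(x),j(x))$ for the cell of a placed variable $x$. Use two kinds of tests.

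- For each column $j$, take $v=e_j$. Let $P$ consist of the vectors that vanish in the rows where column $j$ is vacant.
- For each remaining clause, take $v=\sum_xe_{j(x)}$, summed over the variables of the clause. Let $P$ consist of the vectors $u$ for which the assignment $x\mapsto u_{i(x)}$ satisfies the clause.

The vectors $v$ span $\mathbb F_2^a$. They are nonzero because the variables of a clause occupy distinct columns. There are at most $a+cab\le(c+1)ab$ tests.

Matrices that pass the column tests correspond exactly to assignments of the placed variables. For such a matrix $A$ and a variable $x$ of a clause, the layout rule gives
$$(Av)_{i(x)}=\sum_{x'\text{ in the clause}}A_{i(x),j(x')}=A_{i(x),j(x)}.$$
Thus $A$ passes the clause test exactly when its assignment satisfies the clause. ∎

## Appendix C: Proof of Lemma 5

Choose a constant integer $g$ with $(c+1)\log_2(g+1)\le\eta g$. Repeat fewer than $g$ tests so that their number $m$ is a multiple of $g$, and divide them into $h=m/g$ groups of size $g$. Then
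$$m\le(c+1)ab+g,\qquad (g+1)^h\le(g+1)2^{\eta ab}.$$

Let $B=\{0\}\times\mathbb F_2^b$ and $X_s=\{v_s\}\times P_s$. Let $Y_0$ be the indicator of $B\setminus\{0\}$. For $1\le i\le h$, let $Y_i$ be the sum of the indicators of the sets $X_s$ in group $i$. Define the polynomials $f_j$ by
$$f(t_0,\dots,t_h)=\prod_{u=1}^b\big(t_0-y^{2^u-1}\big)\prod_{i=1}^h\prod_{u=0}^{g-1}(t_i-y^u)=\sum_jf_j(y)\,t_0^{j_0}\cdots t_h^{j_h},$$
where $j$ ranges over $\{0,\dots,b\}\times\{0,\dots,g\}^h$. Set
$$Q_j=Q^\circ+\sum_{i=0}^hj_iY_i,\qquad \Omega(y)=f(1,y^g,\dots,y^g),\qquad D=b+m.$$

Each $f_j$ is a product of $h+1$ coefficients of univariate factors, so it is computable in time $\mathrm{poly}(a,2^b)$. Each $Q_j$ contains a basis and no zero column, and
$$|Q_j|\le a+b+(b+gm)2^b.$$
This gives property 1 and the stated size bounds, for a suitable $C_1$.

Exchanging sums gives
$$\sum_jf_j(y)\Pi_{Q_j}(y)=\sum_SK_{\operatorname{codim}S}\,y^{Q^\circ(S)}f\big(y^{Y_0(S)},\dots,y^{Y_h(S)}\big).$$
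Since $Y_0(S)=2^{\dim(S\cap B)}-1$, the first product in $f$ vanishes unless $S\cap B=\{0\}$. In that case $S$ meets each coset of $B$, and hence each $X_s$, at most once. So $Y_i(S)\le g$, and the remaining products vanish unless $S$ meets every $X_s$.

For a surviving $S$, the projection to $\mathbb F_2^a$ is injective. It is also surjective, because its image contains all the $v_s$. Thus $S=\Gamma_A$ for a unique $A$, and meeting every $X_s$ means that $A$ is a solution. Conversely, the graph of each solution has codimension $b$ and gives $f$ the value $\Omega(y)$. This proves (4). The argument does not use the values of the $K_\delta$, so it also applies to $K^\theta_\delta$.

The $D$ factors of $\Omega$ have the forms $1-y^e$ with $e\ge1$, and $y^g-y^u$ with $u<g$. None has a positive root other than $1$. For $y>1$,
$$y^e-1\ge\frac{1-1/y}{2}(1+y^e),\qquad y^g-y^u\ge\frac{1-1/y}{2}(1+y^u).$$
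The product of the corresponding terms $1+y^e$ and $1+y^u$ is at least $\sum_j|f_j(y)|$. This proves (5).

Finally, each factor has a simple zero at $y=1$, and multiplying the derivatives gives
$$\omega=(g!)^h\prod_{u=1}^b(1-2^u).$$
Hence $1\le|\omega|\le g^m2^{b^2}$, which gives property 4 because $a\ge b$. ∎

## Appendix D: Proof of Theorem 4

Suppose the algorithm exists. By (2), the leakage curve of a column set $X$ determines $\Pi_X$. A uniform subset of $\mathbb F_2^\kappa\setminus\{0\}$ fails to span with probability at most $2^{\kappa-2^{\kappa-1}}$. We can therefore compute $\Pi_X$ for a uniform subset $X$ with failure probability at most $2\kappa^{-11}$.

Put $\eta=\gamma$ and take $c$ from Lemma 2. Given a $c$-sparse formula on $N$ variables, with $N$ large, let
$$a=b=\lceil\sqrt N\rceil,\qquad\kappa_0=2b,\qquad t=\lceil8\log_2\kappa_0\rceil,\qquad\kappa=\kappa_0+t.$$
Lemmas 4 and 5 produce multiplicity vectors on $W_0=\mathbb F_2^{\kappa_0}$, with $D=O(\kappa_0^2)$. We will compute the Taylor coefficients at $y=1$ of their polynomials, through degree $D$, modulo small primes.

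*Step 1: from sets to multiplicities.* Write $W=W_0\times\mathbb F_2^t$ and $T=\{0\}\times\mathbb F_2^t$. For $X\subseteq W\setminus\{0\}$, define $Q_X(0)=0$ and
$$Q_X(v)=|X\cap(\{v\}\times\mathbb F_2^t)|\qquad(v\in W_0\setminus\{0\}).$$
Fix a basis $\mathcal B$ of $T$, and let $X'=X\setminus\mathcal B$. Then
$$\begin{aligned}\sum_{I\subseteq\mathcal B}(-1)^{t-|I|}\Pi_{X'\cup I}(y)&=\sum_SK_{\operatorname{codim}S}\,y^{|X'\cap S|}\prod_{e\in\mathcal B}\big(y^{\mathbf 1[e\in S]}-1\big)\\&=(y-1)^t\,y^{|X'\cap T|}\,\Pi_{Q_X}(y).\end{aligned}$$
Here only the subspaces containing $T$ survive. They correspond to the subspaces of $W_0$, with the same codimension.

The sets $X'\cup I$ are exactly the sets $X\triangle I'$ with $I'\subseteq\mathcal B$. If $X$ is uniform, so is each $X\triangle I'$. We therefore obtain $\Pi_{Q_X}$ with failure probability at most $2^t\cdot2\kappa^{-11}\le4\kappa_0^{-3}$.

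*Step 2: uniform residues.* Let $p\in(\kappa_0^3,2\kappa_0^3]$ be prime. For uniform $X$, the variables $Q_X(v)$ with $v\ne0$ are independent and binomial with parameters $2^t$ and $1/2$. Each nontrivial Fourier coefficient modulo $p$ has absolute value at most
$$\cos(\pi/p)^{2^t}\le\exp\Big(-\frac{\pi^22^t}{2p^2}\Big)\le e^{-\kappa_0^2}.$$
Each residue thus has probability within $e^{-\kappa_0^2}$ of $1/p$. The vector $Q_X\bmod p$ is within total variation distance $2^{\kappa_0}pe^{-\kappa_0^2}$ of the uniform distribution on $\mathbb F_p^{W_0\setminus\{0\}}$.

Given a residue vector $Q'$, we sample a uniform $X$ conditioned on $Q_X\equiv Q'$ by rejection sampling in each fiber. Each trial succeeds with probability at least $1/(2p)$. Allowing $2p\kappa_0^2$ trials per fiber gives total failure probability at most $2^{\kappa_0}e^{-\kappa_0^2}$. If $Q'$ is uniform, the resulting $X$ is within distance $2^{-\Omega(\kappa_0^2)}$ of uniform.

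The coefficient of $(y-1)^\mu$ in $\Pi_Q$ is
$$F_\mu(Q)=\sum_SK_{\operatorname{codim}S}\binom{Q(S)}{\mu}.$$
For large $N$ we have $D+1<p$. So for $\mu\le D$, the function $F_\mu$ reduces to a polynomial over $\mathbb F_p$ of degree at most $D$ in the entries of $Q$. Steps 1 and 2 evaluate $F_0,\dots,F_D$ at a uniform residue vector with failure probability at most $5\kappa_0^{-3}$.

*Step 3: arbitrary multiplicities.* Fix $Q$ with $Q(0)=0$, and choose $Q'$ uniformly. Each vector $Q+sQ'$ with $1\le s\le D+1$ is uniform. Evaluate the $F_\mu$ at these vectors and interpolate to $s=0$. This gives all the $F_\mu(Q)\bmod p$ with failure probability at most
$$5(D+1)\kappa_0^{-3}=O(1/\kappa_0).$$
Taking the majority of $\kappa_0^3$ independent runs reduces the failure probability to $2^{-\Omega(\kappa_0^3)}$. That suffices for all $2^{O(\kappa_0^2)}$ evaluations used below.

*Step 4: deciding the formula.* The coefficient of $(y-1)^D$ on the left of (4) is determined by the values $F_\mu(Q_j)$ with $\mu\le D$. We can therefore compute it modulo every prime in $(\kappa_0^3,2\kappa_0^3]$.

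By Lemma 5, this coefficient is $K_b\omega$ times the number of solutions. It is an integer of absolute value at most $2^{O(\kappa_0^2)}$. By the prime number theorem, the product of the primes used is $2^{\Omega(\kappa_0^3)}$. The residues therefore determine whether a solution exists.

The total running time is
$$2^{2\eta b^2+O(\kappa)}\,2^{(1/4-\gamma)\kappa^2}=2^{(1-2\eta+o(1))N},$$
which contradicts Lemma 2. ∎

## Appendix E: Proof of Theorem 6

Write $|\cdot|$ for Hamming weight, and identify sets of positions with binary words. Define
$$\Sigma_\nu(G)=\sum_{|J|=\nu}\ \max_{c\in\mathcal C}|J+c|.$$
We first recover these integers from the leakage, and then use them to count perfect matchings.

*Step 1: recovering $\Sigma_\nu$.* Let the crossover probability be $t/(1+t)$. The observation $Z$ is uniform, and $H(Z\mid M)$ is the entropy of a uniform word of $\mathcal C$ plus noise. That distribution is constant on cosets of $\mathcal C$, so
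$$I(M;Z)=k-n\log_2(1+t)+(1+t)^{-n}\Theta(t),\qquad \Theta(t)=\sum_{e\in\mathbb F_2^n}t^{|e|}\log_2\sum_{c\in\mathcal C}t^{|e+c|}.$$
Let $d(e,\mathcal C)$ be the distance from $e$ to the code. Then $\Theta(t)=U(t)\log_2t+V(t)$, where
$$U(t)=\sum_ed(e,\mathcal C)\,t^{|e|}=\sum_{i=0}^nU_it^i,\qquad V(t)=\sum_et^{|e|}\log_2\sum_ct^{|e+c|-d(e,\mathcal C)}.$$

Each polynomial inside the logarithm in $V$ has constant term between $1$ and $2^\kappa$. On the complex disc $|t|\le2^{-\kappa-1}$, its other terms have total absolute value at most $1/2$. Thus $V$ is analytic on that disc and bounded there by $2^n(\kappa+1)$. By Cauchy's estimate, for $0<t\le2^{-\kappa-2}$ it differs from its Taylor polynomial of degree $n$ by at most $2^{O(n^2)}t^{n+1}$.

Let $(\mathsf Hf)(t)=f(t/2)$. Then
$$\mathsf Ht^j=2^{-j}t^j,\qquad (\mathsf H-2^{-j})(t^j\log_2t)=-2^{-j}t^j.$$
For $0\le i\le n$, consider the operator
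$$\mathsf P_i=(\mathsf H-2^{-i})\prod_{0\le j\le n,\ j\ne i}(\mathsf H-2^{-j})^2 .$$
It annihilates $t^j$ for all $j\le n$, and $t^j\log_2t$ for all $j\le n$ other than $i$. It maps $t^i\log_2t$ to $\lambda_it^i$, where $|\lambda_i|\ge2^{-n-2n^2}$. Its coefficients have total absolute value at most $2^{2n+1}$. Therefore
$$\left|\frac{(\mathsf P_i\Theta)(t)}{\lambda_it^i}-U_i\right|\le2^{O(n^2)}t .$$

Take $t=2^{-C'n^2}$ for a large constant $C'$. Leakage values at $t,t/2,\dots,t/2^{2n+1}$, each accurate to $O(n^3)$ binary places, then determine every integer $U_i$ by rounding. Complementing $e$ gives
$$U_{n-\nu}=n\binom n\nu-\Sigma_\nu(G).$$

*Step 2: encoding matchings.* Counting perfect matchings in 3-regular bipartite graphs is #P-hard [19]. Add disjoint triple edges until each side has $\nu=2^s\ge4$ vertices. This multiplies the count by a known power of three. Label each side by $\mathbb F_2^s$, and let
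$$W=\mathbb F_2^s\times\mathbb F_2^s\times\mathbb F_2\times\mathbb F_2,\qquad\kappa=2s+2.$$

The *light* columns are $(u,v,1,0)$ for each edge $uv$, together with $\nu/2+1$ copies of $x^*=(0,0,0,1)$. There are at most $4\nu$ of them. Index codewords by linear functionals $\xi$ on $W$. Put $\xi^*=(0,0,0,1)$ and
$$\Lambda=\{(w,0,\sigma,0),\ (0,w,\sigma,0):\ w\in\mathbb F_2^s\setminus\{0\},\ \sigma\in\mathbb F_2\}.$$

Let $J$ be a set of $\nu$ light positions, consisting of $i$ copies of $x^*$ and a set $J'$ of edges. Let $d_J(\xi)$ be the distance, on the light positions, from $J$ to the codeword $\xi$. It equals the light weight of that codeword plus $\sum_{x\in J}(-1)^{\xi\cdot x}$. By regularity, each $\xi\in\Lambda$ has light weight $3\nu/2$. Hence
$$\max_{\xi\in\Lambda}d_J(\xi)=\frac{3\nu}2+i+\phi(J'),\qquad d_J(\xi^*)=\frac{3\nu}2+1-2i,$$
where $\phi(J')=\max_{\xi\in\Lambda}\sum_{x\in J'}(-1)^{\xi\cdot x}$.

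Changing $\sigma$ reverses the sign of the last sum, so $\phi(J')$ is a nonnegative integer. By Fourier inversion, it is zero exactly when the degrees of $J'$ are constant on each side. Consequently,
$$\max_{\xi\in\Lambda\cup\{\xi^*\}}d_J(\xi)-\max_{\xi\in\Lambda}d_J(\xi)=\begin{cases}1&\text{if $J$ is a perfect matching,}\\0&\text{otherwise.}\end{cases}\tag{10}$$

*Step 3: restricting the maximum.* Let $\Lambda'$ be either $\Lambda$ or $\Lambda\cup\{\xi^*\}$, and let $p>\nu$ be prime. For each $\xi'\in\Lambda'$ and each $x$ with $\xi'\cdot x=1$, append a bundle of $p$ *heavy* copies of $x$. Call the resulting matrix $G_{\Lambda'}$.

The heavy weight of the codeword $\xi$ is
$$\begin{cases}p\nu^2(|\Lambda'|+1)&\text{if }\xi\in\Lambda',\\ p\nu^2|\Lambda'|&\text{if }\xi\notin\Lambda'\cup\{0\},\\ 0&\text{if }\xi=0.\end{cases}$$
Thus $G_{\Lambda'}$ has full rank. The gap $p\nu^2$ exceeds the number of light columns, so the codewords farthest from any light set $J$ belong to $\Lambda'$.

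Shifting all the bundles cyclically is a permutation of order $p$ that fixes every codeword. Since $\nu<p$, every $\nu$-set containing a heavy position lies in an orbit of size $p$. These sets contribute zero to $\Sigma_\nu$ modulo $p$. The heavy weights are also divisible by $p$, so
$$\Sigma_\nu(G_{\Lambda'})\equiv\sum_{J\text{ light},\,|J|=\nu}\ \max_{\xi\in\Lambda'}d_J(\xi)\pmod p .$$

By (10), the difference between the two choices of $\Lambda'$ is the number of perfect matchings modulo $p$. That number is at most $3^\nu$, so its residues modulo the first $\nu$ primes above $\nu$ determine it. Every matrix used satisfies $2^\kappa\le n\le\mathrm{poly}(\nu)$. This proves #P-hardness.

On these instances, an algorithm with running time $2^{2^{o(\kappa)}}$ times a polynomial would take time $2^{n^{o(1)}}$. Satisfiability at any fixed width could then be decided in time $2^{N^{o(1)}}$, contradicting SETH. ∎
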